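# Time dependent loss reweighting at nonzero loss: a sharp error bound for Generator Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Billera, Nordlinder and Murrell proved that a Generator Matching model with zero loss samples the data distribution, whatever positive time weighting is used. We extend their theorem to nonzero loss. For general generators, time and state dependent Bregman divergences and arbitrary weightings, we bound the sampling error by an explicit modulus of the loss. For diffusions with squared error loss in dimension at least two, this modulus equals the worst-case error up to universal constants, for each probability path and each weighting. Small loss then guarantees small error if and only if the weight, relative to the likelihood weighting, is essentially bounded away from zero along almost every trajectory. For weights that depend only on time, we compute the exact loss needed to corrupt a given fraction of the samples. The same modulus decides which losses are stable for flows and for finite-state jump models, including Edit Flows of bounded length.

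## 1 Introduction

Diffusion, flow and jump models are usually trained with a time weighting chosen by experiment. Billera, Nordlinder and Murrell (BNM) [1, Theorem 4.8] justify this within Generator Matching (GM) [2]. They show that if the weighted time distribution dominates the Lebesgue measure, then a model whose marginal loss is exactly zero has the correct terminal law.

A trained model has positive loss, and weightings that agree at zero loss can behave very differently near it. We ask how large the sampling error can be when the reweighted loss is at most $\varepsilon$, and answer with a modulus $M(\varepsilon)$ that depends only on the loss and the true process.

The error is always at most $4M(\varepsilon)$ (Theorem 4.4), and the case $\varepsilon=0$ gives the conclusion of BNM. For diffusions in dimension $d\ge2$ the worst-case error is also at least $M(\varepsilon)/12$ (Theorem 4.8), which yields a necessary and sufficient condition on the weighting. In particular, some weightings admitted by BNM allow *every* distribution to be approached at vanishing loss (Theorem 4.10). The lower bounds rest on a construction in which a smooth drift imitates a jump at an exactly computable price.

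## 2 Preliminaries

We follow the notation of BNM. The marginal Markov process $X_t$ on $S$ has laws $p_t$ and generator $\mathcal L_t$. A model $X_t^\theta$ starts from $p_0$ and has laws $p_t^\theta$ and generator $\mathcal L_t^\theta$. On test functions $f\in\mathcal T$, the generators are linearly parametrized:
$$\mathcal L_tf(x)=\langle\mathcal K_{t,x}f,F_t(x)\rangle,\qquad \mathcal L_t^\theta f(x)=\langle\mathcal K_{t,x}f,F^\theta_t(x)\rangle .$$
Here $F_t(x)$ and $F_t^\theta(x)$ lie in $\widehat\Omega_{t,x}$, which is either a finite-dimensional closed convex set $\Omega_{t,x}$ or its relative interior.

Let $D_{t,x}$ be the Bregman divergence of a strictly convex function on $\Omega_{t,x}$. Let $\mathcal D$ be a time distribution and $w\ge0$ a $\mathcal D$-integrable weight. The loss is
$$L_{\rm gm}(\theta)=\mathbb E_{t\sim\mathcal D,\,X_t\sim p_t}\big[w(t)D_{t,X_t}(F_t(X_t),F_t^\theta(X_t))\big].$$
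By [1, Theorem 4.12], this is the excess of the conditional training loss over its minimum. We decompose
$$w(t)\mathcal D(dt)=\omega(t)\,dt+\text{a measure carried by a Lebesgue-null Borel set }\mathcal N .$$
The hypotheses of BNM imply that $\omega>0$ almost everywhere.

We measure error by the Le Cam divergence
$$\Delta(p,q)=\frac12\int\frac{(dp-dq)^2}{dp+dq}.$$
It is comparable to the squared Hellinger distance and satisfies $\mathrm{TV}^2\le\Delta\le\mathrm{TV}$. Let $\bar S$ be the one-point compactification of $S$. Pointwise minimization and density in $L^2(p+q)$ give
$$\frac{1-\Delta(p,q)}2=\inf_{g\in C(\bar S),\ 0<g<1}\big\{\langle q,g^2\rangle+\langle p,(1-g)^2\rangle\big\}.\tag{1}$$
In particular, $\Delta$ is weakly lower semicontinuous.

The worst-case error over a class of models is
$$\mathcal E(\varepsilon)=\sup\{\Delta(p_1,p_1^\theta):L_{\rm gm}(\theta)\le\varepsilon\}.$$
We call the loss **stable** if $\mathcal E(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

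We assume the regularity conditions of Appendix A. They are those of GM with three additions: $S$ is locally compact, $\mathcal T$ is an algebra, and solutions of the model's Kolmogorov forward equation (KFE) lose no mass to infinity.

## 3 Previous work

The equivalence of conditional and marginal losses has since been extended to latent processes and variable-length states [3, 4]. At nonzero loss, the standard guarantee is the Kullback–Leibler bound for the likelihood weighting [5], which has analogues for jumps, e.g. [6]. It applies to any weighting that dominates a multiple of the likelihood weighting. Monotone weightings have been interpreted as mixtures of variational bounds [7, 8].

For flows with a uniform Lipschitz bound there are Wasserstein estimates [9]. Huang, Li and Huang [10] treat weights with integrable reciprocal, and observe that a translation placed where the weight is small can be nearly free. A failure of the weight $1-t$ is also noted in [11, Remark 2.2]. Like BNM, we impose no uniform Lipschitz bound on the models. The resulting threshold differs from integrability of the reciprocal.

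Several of our tools have precedents. Lemma 4.3 is a generator-level relative of the Hellinger process bounds of Kabanov, Liptser and Shiryaev [12], and its proof uses the duality method of Fleming and Vermes [13]. The modulus plays the role of a calibration function in the sense of [14].

The work closest to our construction is by Heydecker [15], on large deviations of the Kipnis–Marchioro–Presutti process. He shows that a Fokker–Planck equation with square-integrable drift has pathological trajectories of finite cost when $d\ge2$. We exploit the same phenomenon, and determine its price under a weighted matching loss.

## 4 Result

### 4.1 The modulus of a loss

For $u,v\in\Omega_{t,x}$, define
$$H_{t,x}(u,v)=\sup_{f\in\mathcal T}\Big\{2\langle\mathcal K_{t,x}f,u-v\rangle-\big\langle\mathcal K_{t,x}(f^2)-2f(x)\mathcal K_{t,x}f,\ u+v\big\rangle\Big\}\in[0,\infty].$$
This compares the difference of two generators with the noise they produce. To see this, write $\Gamma(f)=\mathcal L_t(f^2)-2f\mathcal L_tf\ge0$, and define $\Gamma^\theta$ likewise. Then, pointwise,
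$$2(\mathcal L_t-\mathcal L_t^\theta)f-\Gamma(f)-\Gamma^\theta(f)\le H_{t,x}(F_t(x),F_t^\theta(x)).\tag{2}$$

For $\beta\in(0,\infty]$, let $\Psi_\beta(t,x)$ be the least number in $[0,\infty]$ such that
$$H_{t,x}(F_t(x),v)\le\beta\,\omega(t)D_{t,x}(F_t(x),v)+\Psi_\beta(t,x)\qquad\text{for all }v\in\widehat\Omega_{t,x},\tag{3}$$
with the convention $\infty\cdot0=0$. The **modulus** of the loss is
$$M(\varepsilon)=\inf_{0<\beta\le\infty}\Big\{\beta\varepsilon+\mathbb E\Big[1-\exp\Big(-\int_0^1\Psi_\beta(t,X_t)\,dt\Big)\Big]\Big\}.$$
We take $\Psi_\beta$ to be Borel. Otherwise, any Borel majorant may be used in Theorem 4.4.

**Example 4.1.** For drifts $u,v\in\mathbb R^d$ with common noise $\sigma_t\,dW_t$, optimizing over $\nabla f(x)$ gives $H=|u-v|^2/(2\sigma_t^2)$. Without noise, $H=\infty$ whenever $u\neq v$.

**Example 4.2.** For jump rates $u_j,v_j$ to finitely many distinct targets, optimizing over the increments of $f$ gives $H=\sum_j(u_j-v_j)^2/(u_j+v_j)$, with $0/0=0$.

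### 4.2 Time dependent loss reweighting at nonzero loss

Let $\mathcal A$ be the algebra of finite sums $\sum_i\alpha_i(t)f_i(x)$, where $\alpha_i\in C^1[0,1]$ and $f_i\in\mathcal T\oplus\mathbb R$. Put $\mathcal G=\partial_t+\mathcal L_t$ and $\mathcal G^\theta=\partial_t+\mathcal L_t^\theta$.

**Lemma 4.3.** If $\bar H$ is Borel and $\bar H(t,x)\ge H_{t,x}(F_t(x),F_t^\theta(x))$, then
$$\Delta(p_1,p_1^\theta)\le4\,\mathbb E\Big[1-\exp\Big(-\int_0^1\bar H(t,X_t)\,dt\Big)\Big].$$

*Proof.* Fix $g$ as in (1) and $\delta>0$. Lemma B.1 gives $s\in\mathcal A$ with
$$0<s<1,\qquad\mathcal G^\theta(s^2)\le0,\qquad s_1\ge g,\qquad\langle p_0,s_0^2\rangle\le\langle p_1^\theta,g^2\rangle+\delta .$$
Since $\mathcal G^\theta(s^2)=2s\,\mathcal G^\theta s+\Gamma^\theta(s)$, we have $-2\mathcal G^\theta s\ge\Gamma^\theta(s)$. Using (2),
$$\begin{aligned}\mathcal G\big((1-s)^2\big)&=-2(1-s)\mathcal Gs+\Gamma(s)\\&\ge(1-s)\big[\Gamma(s)+\Gamma^\theta(s)-2(\mathcal L_t-\mathcal L_t^\theta)s\big]\ge-\bar H .\end{aligned}$$

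Let $Y_t=(1-s_t(X_t))^2\in[0,1]$. Let $A_t$ be the integral along $X$, up to time $t$, of the negative part of $\mathcal G((1-s)^2)$. Then $Y+A$ is a bounded submartingale and $A_1\le\int_0^1\bar H(t,X_t)\,dt$. From
$$d(e^{-A}Y)=e^{-A}\,d(Y+A)-e^{-A}(1+Y)\,dA$$
we obtain
$$\mathbb EY_1\ge\mathbb E[e^{-A_1}Y_1]\ge\mathbb EY_0-2\,\mathbb E[1-e^{-A_1}].$$
Since $(1-g)^2\ge(1-s_1)^2$, it follows that
$$\begin{aligned}\langle p_1^\theta,g^2\rangle+\langle p_1,(1-g)^2\rangle+\delta&\ge\langle p_0,s_0^2+(1-s_0)^2\rangle-2\,\mathbb E[1-e^{-A_1}]\\&\ge\tfrac12-2\,\mathbb E\big[1-e^{-\int_0^1\bar H(t,X_t)dt}\big].\end{aligned}$$
Let $\delta\downarrow0$ and apply (1). ∎

**Theorem 4.4.** For every linear parametrization, Bregman divergence and weighting as in Section 2, and every model,
$$L_{\rm gm}(\theta)\le\varepsilon\quad\Longrightarrow\quad\Delta(p_t,p_t^\theta)\le4M(\varepsilon)\quad\text{for all }t\in[0,1].$$
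In particular, the loss is stable if $M(0+)=0$.

*Proof.* Apply Lemma 4.3 with $\bar H$ equal to the right side of (3) at $v=F_t^\theta(x)$. Use $1-e^{-y-z}\le y+1-e^{-z}$ and
$$\mathbb E\int_0^1\omega(t)D_{t,X_t}(F_t(X_t),F_t^\theta(X_t))\,dt\le L_{\rm gm}(\theta).$$
Minimizing over $\beta$ gives the claim for $t=1$. The same argument applies on $[0,t]$. ∎

**Remark 4.5.** Wherever $\omega(t)>0$ we have $\Psi_\infty(t,\cdot)=0$, because $H$ vanishes on the diagonal and $D$ is positive off it. Hence $M(0)=0$ for every weighting admitted by BNM. Zero loss then gives $p_t^\theta=p_t$ for all $t$. This is their conclusion: $\mathcal L_t^\theta$ solves the KFE for $p_t$, and $X_1^\theta\sim p_1$.

**Example 4.6 (bounded predictions).** Suppose that $H\le C$ and $\omega D\ge a(t)H$ on the parameter sets, with $a>0$ almost everywhere. This holds for squared error endpoint prediction in a diffusion with a regular schedule, if $\omega>0$ almost everywhere and the data and predictions lie in a compact convex set. Then $\Psi_{1/\eta}\le C\,\mathbf 1_{\{a<\eta\}}$. Writing $\lambda$ for Lebesgue measure,
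$$M(\varepsilon)\le\inf_{\eta>0}\big\{\varepsilon/\eta+C\lambda(a<\eta)\big\}\longrightarrow0 .$$
So with clipped predictions every weighting admitted by BNM is stable. For $a(t)=t^\gamma$ the error is $O(\varepsilon^{1/(1+\gamma)})$.

### 4.3 Diffusion models

Let $d\ge2$ and $dX_t=b_t(X_t)\,dt+\sigma_t\,dW_t$ on $\mathbb R^d$. We assume that $b$ is continuous and uniformly Lipschitz in $x$, and that the scalar $\sigma$ is continuous and positive on $[0,1]$. The models have drifts $b+e$, where $e$ ranges over $C_c^\infty([0,1]\times\mathbb R^d;\mathbb R^d)$.

For a Borel function $\kappa>0$, take
$$D_{t,x}(u,v)=\kappa(t,x)\frac{|u-v|^2}{2\sigma_t^2}.$$
The usual score, noise and endpoint prediction losses differ only in $\kappa$. We have
$$L_{\rm gm}=\int\frac{|e|^2}{2\sigma^2}\,d\nu,\qquad\nu(dt,dx)=w(t)\kappa(t,x)\,p_t(dx)\,\mathcal D(dt),$$
and we assume that $\nu$ is finite. Define
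$$a(t,x)=\omega(t)\kappa(t,x),\qquad a_*=\operatorname*{ess\,inf}_{t\in[0,1]}a(t,X_t).$$
The likelihood weighting is $a\equiv1$. In general $a_*$ is a random variable.

By Example 4.1, $\Psi_{1/\eta}$ is infinite on $\{a<\eta\}$ and zero elsewhere. So for $\varepsilon>0$,
$$M(\varepsilon)=\inf_{\eta>0}\Big\{\frac\varepsilon\eta+\mathbb P(a_*<\eta)\Big\}.\tag{4}$$

The least loss at which a law $\rho$ can be approached is
$$I(\rho)=\inf\big\{\liminf_nL_{\rm gm}(\theta_n):\ p_1^{\theta_n}\to\rho\text{ weakly}\big\}.$$
A diagonal argument shows that $I$ is weakly lower semicontinuous. The next lemma says that a model can remove trajectories at any rate $k$ and send them anywhere, paying only $\int k\,d\nu$.

**Lemma 4.7.** Let $k\ge0$ be bounded and Borel on $[0,1]\times\mathbb R^d$. Put
$$p^k(B)=\mathbb E\big[e^{-\int_0^1k(t,X_t)dt}\,\mathbf 1_B(X_1)\big],\qquad m_k=1-p^k(\mathbb R^d).$$
Then $I(p^k+m_kq)\le\int k\,d\nu$ for every probability measure $q$.

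The proof is in Appendix C.

**Theorem 4.8.** For every diffusion and weighting as above, and every $\varepsilon>0$,
$$\tfrac1{12}M(\varepsilon)\le\mathcal E(\varepsilon)\le4M(\varepsilon).$$
In particular, the loss is stable if and only if $a_*>0$ almost surely.

*Proof.* The upper bound is Theorem 4.4. For the lower bound, write $M=M(\varepsilon)$, assume $M>0$, and set $\eta=3\varepsilon/M$. By (4), $\mathbb P(a_*<\eta)\ge2M/3$.

Let $B=\{(t,x):a(t,x)<\eta,\ t\notin\mathcal N\}$. We need a rate that removes many of the paths spending time in $B$, without paying for repeated visits. We use the classical approximation of the last-exit measure:
$$u_n(t,x)=\mathbb E_{t,x}\big[1-e^{-n\int_t^1\mathbf 1_B(r,X_r)dr}\big],\qquad k_n=n\mathbf 1_B(1-u_n).$$
The Markov property gives
$$\mathbb E_{t,x}\int_t^1k_n(r,X_r)\,dr=\mathbb E_{t,x}\int_t^1n\mathbf 1_B(r,X_r)\,e^{-n\int_r^1\mathbf 1_B(r',X_{r'})dr'}\,dr=u_n(t,x)\le1 .$$
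Therefore $A_n=\int_0^1k_n(t,X_t)\,dt$ satisfies
$$\mathbb EA_n\uparrow\mathbb P(a_*<\eta),\qquad\mathbb EA_n^2=2\,\mathbb E\int_0^1(k_nu_n)(t,X_t)\,dt\le2\,\mathbb EA_n .$$

Fix $0<\mu<M/3$ and choose $n$ with $\mathbb EA_n\ge2\mu$. Put $\vartheta=\mu/\mathbb EA_n\le1/2$ and $k=\vartheta k_n$. Then
$$\int k\,d\nu\le\eta\mu<\varepsilon,\qquad m_k\ge\vartheta\,\mathbb EA_n-\tfrac12\vartheta^2\,\mathbb EA_n^2\ge\mu/2 .$$
By Lemma 4.7, $\rho=p^k+m_k\delta_0$ is a weak limit of terminal laws of models with loss below $\varepsilon$. Since $p_1$ has no atoms, $\Delta(p_1,\rho)\ge m_k/2\ge\mu/4$. Lower semicontinuity gives $\mathcal E(\varepsilon)\ge\mu/4$, and we let $\mu\uparrow M/3$.

Finally, (4) gives $M(0+)=\mathbb P(a_*=0)$. ∎

**Example 4.9.** Let $X$ be Brownian motion started from a standard Gaussian.

- If $a=(1+|x|)^{-\gamma}$ with $\gamma>0$, the Gaussian tails of $\sup_t|X_t|$ give $\mathcal E(\varepsilon)\asymp\varepsilon\log^{\gamma/2}(1/\varepsilon)$ as $\varepsilon\downarrow0$.
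- If $a=\min(1,|x|)$ almost everywhere, the loss is stable, because the path avoids the origin.
- If $a=\min(1,|x^1|)$ almost everywhere, the loss is unstable, because the path meets the hyperplane $x^1=0$ with positive probability.

None of these weights dominates a positive multiple of the likelihood weighting.

**Theorem 4.10.** Suppose that $\kappa$ depends only on time, so that $a_*=\operatorname{ess\,inf}a$ is a constant.

(a) For every $m\in[0,1)$ and every probability measure $q$,
$$I\big((1-m)p_1+mq\big)\le a_*\log\frac1{1-m},$$
with equality if $q$ and $p_1$ are mutually singular.

(b) The largest $c$ such that $c\,\mathrm{KL}(p_1\|p_1^\theta)\le L_{\rm gm}(\theta)$ for all models is $c=a_*$.

(c) If $a_*=0$, then for every probability measure $q$ there are models with $L_{\rm gm}(\theta_n)\to0$ and $p_1^{\theta_n}\to q$ weakly.

*Proof.* For $\delta>0$, the set $J=\{a<a_*+\delta\}\setminus\mathcal N$ has positive Lebesgue measure. Apply Lemma 4.7 with
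$$k=\frac{\mathbf 1_J(t)}{\lambda(J)}\log\frac1{1-m},$$
for which $p^k=(1-m)p_1$. Letting $\delta\downarrow0$ proves the inequality in (a).

Girsanov's theorem gives $a_*\mathrm{KL}(p_1\|p_1^\theta)\le L_{\rm gm}(\theta)$, as in [5]. By lower semicontinuity of KL, any constant $c>0$ admissible in (b) satisfies $c\,\mathrm{KL}(p_1\|\rho)\le I(\rho)$ for all $\rho$. If $q\perp p_1$ and $\rho=(1-m)p_1+mq$, then $\mathrm{KL}(p_1\|\rho)=\log\frac1{1-m}$. This proves the equality in (a), and it shows that $c\le a_*$.

For (c), let $m\uparrow1$ in (a) and use lower semicontinuity of $I$. ∎

**Example 4.11.** Suppose that $w\kappa$ is a bounded function of time. Then (c) applies to every Beta time distribution with a parameter larger than one, although BNM's theorem covers these distributions. It also applies to $a(t)=|t-\frac12|^{1/2}$, whose reciprocal is integrable.

### 4.4 Flow matching

Now let $\sigma=0$ and $d\ge1$, with $b$ and the models as in Section 4.3. Allow any Bregman divergences on $\mathbb R^d$ such that, for each $R$, the values $D_{t,x}(b_t(x),v)$ with $|x|,|v|\le R$ are bounded by a $w\mathcal D$-integrable function of $t$.

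**Theorem 4.12.** For every weighting and every $\varepsilon>0$, we have $\mathcal E(\varepsilon)=M(\varepsilon)=1$.

*Proof.* Example 4.1 gives $M(\varepsilon)=1$. Choose $x_0$ with $p_0(\{x_0\})=0$, and $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1=\chi(0)$. For $R>0$ and $0<r<\delta<1$, set
$$e(t,x)=V\,\chi\Big(\frac{|x-x_0|-\delta-Rt}r\Big)\frac{x-x_0}{|x-x_0|},\qquad V>R+\sup_{t,\ |x-x_0|\le R+1}|b_t(x)| .$$
On the moving sphere $|x-x_0|=\delta+Rt$, the model's radial velocity exceeds $R$. Trajectories that start outside the sphere therefore stay outside, and
$$p_1^\theta(|x-x_0|>R)\ge p_0(|x-x_0|>\delta).$$

For different $\delta$, the moving spheres are disjoint subsets of space-time. So all but countably many are null for $w(t)\mathcal D(dt)p_t(dx)$. For such $\delta$, the loss tends to zero as $r\downarrow0$, by dominated convergence. Taking $R$ large and then $\delta$ small makes $\mathrm{TV}(p_1,p_1^\theta)$ arbitrarily close to one. ∎

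### 4.5 Jump models and Edit Flows

Let $S$ be finite, as for Edit Flows [16] on sequences of bounded length. Let $F_t(x)$ be the vector of jump rates out of $x$. We assume that it is continuous in $t$ and lies in a time-independent set $\widehat\Omega_x\subset[0,\infty)^{S\setminus\{x\}}$. The models are all continuous rate functions with values in these sets. We also assume that $(t,v)\mapsto D_{t,x}(F_t(x),v)$ is continuous, and that $\omega>0$ almost everywhere.

**Theorem 4.13.** The following are equivalent.

(i) The loss is stable.

(ii) $M(0+)=0$.

(iii) Whenever $p_{t_0}(x)>0$, there are a finite $\beta$ and a neighbourhood $J$ of $t_0$ in $[0,1]$ such that $\int_J\Psi_\beta(t,x)\,dt<\infty$.

*Proof.* Let $\Lambda$ bound the total true jump rates. By Example 4.2,
$$H_{t,x}(F_t(x),v)\le|F_t(x)-v|_1\le\Lambda+|v|_1 .$$
Theorem 4.4 gives (ii)⇒(i).

(iii)⇒(ii). The probability of visiting $x$ by time $t$ is at most $e^\Lambda p_t(x)$. Apply this at the last zero of $t\mapsto p_t(x)$, if there is one. Almost surely, all visits to $x$ then lie in a compact interval on which $p_t(x)>0$. By compactness, $\int_0^1\Psi_{\beta_0}(t,X_t)\,dt<\infty$ for some finite random $\beta_0$.

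Fix $(t,x)$ with $\omega(t)>0$ and $\Psi_{\beta_0}(t,x)<\infty$, and omit these arguments. If $\beta>\beta_0$ and $H(F,v)>\beta\omega D(F,v)$, then
$$D(F,v)\le\frac{\Psi_{\beta_0}}{(\beta-\beta_0)\omega}.$$
The function $D(F,\cdot)$ is nondecreasing along rays from $F$, by convexity of the underlying potential. It is also bounded away from zero on each small sphere about $F$ in $\widehat\Omega_x$. Hence such $v$ approach $F$ uniformly as $\beta\to\infty$, and $\Psi_\beta(t,x)\downarrow0$. Dominated convergence, first in time and then over paths, gives (ii).

(i)⇒(iii). Suppose that (iii) fails at $(t_0,x)$, and put $\pi=p_{t_0}(x)>0$. Fix a short closed interval $J$ that is a neighbourhood of $t_0$, and any finite $\beta$. Then
$$\int_J\sup_v\big(|v|_1-\beta\omega(t)D_{t,x}(F_t(x),v)\big)^+dt=\infty .$$
Restrict the supremum to a countable dense set, and then to a large finite subset by monotone convergence. This yields a Borel function $v(t)$ with finitely many values and a Borel set $J'\subset J\setminus\mathcal N$ such that
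$$\beta\omega(t)D_{t,x}(F_t(x),v(t))\le|v(t)|_1\ \text{ on }J',\qquad\int_{J'}|v(t)|_1\,dt=1 .$$

Use the rates $v(t)$ out of $x$ for $t\in J'$, and the true rates otherwise. The loss is at most $1/\beta$. At the right endpoint of $J$, the model has mass at most $\pi/e+O(\Lambda|J|)$ at $x$, while the true mass is $\pi+O(\Lambda|J|)$. For short $J$ these differ by at least $\pi/2$. Afterwards both laws solve the same linear equation, whose matrix has $\ell^1$ operator norm at most $2\Lambda$. Grönwall's inequality, applied backwards in time, gives
$$|p_1-p_1^\theta|_1\ge e^{-2\Lambda}\pi/2 .$$

It remains to make the rates continuous. They are convex combinations of $F_t(x)$ and finitely many fixed vectors, with indicator coefficients. Approximate the coefficients by continuous simplex-valued functions, almost everywhere for $dt+w\mathcal D$. The rates stay in a compact subset of $\widehat\Omega_x$, so the loss and the terminal law both converge. Since $\beta$ was arbitrary, the loss is not stable. ∎

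**Example 4.14.** Let $|S|\ge2$ and let $p_0$ have full support. Since $H\ge|v|_1-3\Lambda$, the function $\Psi_\beta$ differs by a bounded amount from $\sup_v(|v|_1-\beta\omega D)$. Evaluating this supremum for the three divergences used by BNM gives the following.

| Divergence | Range of each rate | The loss is stable |
|---|---|---|
| Squared error | $[0,\infty)$ | if and only if $\int_0^1dt/\omega(t)<\infty$ |
| Poisson-style | $(0,\infty)$ | if and only if $\operatorname{ess\,inf}\omega>0$ |
| Binary cross entropy | $(0,1)$ | always |

**Remark 4.15.** The lower bounds concern all regular models, as the theorem of BNM does. A restricted architecture can do better. For one-dimensional diffusions we prove only the upper bound. If the coefficients are singular at $t=1$, the results apply on $[0,T]$ for each $T<1$.

## Appendix A. Regularity conditions

The space $S$ is locally compact and Polish, and $\mathcal T$ is a dense subalgebra of $C_0(S)$. We extend the generators to $\bar S=S\cup\{\infty\}$ by setting $\mathcal L_t1=0$ and $\mathcal L_tf(\infty)=0$. We assume the following.

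1. Both $\mathcal L_t$ and $\mathcal L_t^\theta$ generate Feller processes on $S$. For each $f\in\mathcal T$, the maps $t\mapsto\mathcal L_tf$ and $t\mapsto\mathcal L_t^\theta f$ are continuous from $[0,1]$ to $C_0(S)$. We use Dynkin's formula and the maximum principle, which says that a generator applied to $f$ is nonpositive at a maximum point of $f$.
2. The path $p_t^\theta$ is the only weakly continuous path of probability measures on $\bar S$ that starts at $p_0$ and solves the KFE $\partial_t\langle\rho_t,f\rangle=\langle\rho_t,\mathcal L_t^\theta f\rangle$ for all $f\in\mathcal T$.

GM and BNM state the second condition on $S$. The two versions agree if there are $f_n\in\mathcal T$ with $f_n\to1$ and $\mathcal L_t^\theta f_n\to0$ boundedly and pointwise, since then no mass reaches $\infty$. This is the case for finite spaces, for compact manifolds, and for SDEs with coefficients of linear growth.

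## Appendix B. Supersolutions from uniqueness of the KFE

**Lemma B.1.** Let $g\in C(\bar S)$ with $0<g<1$, and let $\delta>0$. There is $s\in\mathcal A$ such that
$$0<s<1,\qquad\mathcal G^\theta(s^2)\le0,\qquad s_1\ge g,\qquad\langle p_0,s_0^2\rangle\le\langle p_1^\theta,g^2\rangle+\delta .$$

*Proof.* On $C([0,1]\times\bar S)\times C(\bar S)$, define
$$\Theta(h,k)=\inf\{\langle p_0,u_0\rangle:\ u\in\mathcal A,\ -\mathcal G^\theta u\ge h,\ u_1\ge k\}.$$
The function $u=\|k\|_\infty+(1-t)\|h\|_\infty$ is admissible, and Dynkin's formula gives $\Theta(h,k)\ge-\|h\|_\infty-\|k\|_\infty$. So $\Theta$ is finite, and it is sublinear.

By the Hahn–Banach theorem, there is a linear $\ell\le\Theta$ with equality at $(0,g^2)$. Since $\Theta\le0$ on nonpositive pairs, $\ell$ is positive. Thus $\ell(h,k)=\int h\,d\mu+\langle\rho,k\rangle$ for finite measures $\mu$ and $\rho$. Testing $\ell\le\Theta$ at $\pm(-\mathcal G^\theta u,u_1)$ gives
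$$\langle\rho,u_1\rangle-\int\mathcal G^\theta u\,d\mu=\langle p_0,u_0\rangle\qquad(u\in\mathcal A).$$

Functions of time alone show that $\rho$ is a probability measure and that $\mu=dt\,\rho_t(dx)$ for probability measures $\rho_t$. Taking $u=\alpha(t)f(x)$ shows that, for almost every $t$,
$$\langle\rho_t,f\rangle=\langle p_0,f\rangle+\int_0^t\langle\rho_r,\mathcal L_r^\theta f\rangle\,dr,$$
and that the right side equals $\langle\rho,f\rangle$ at $t=1$. Using a countable dense subset of $\mathcal T$ and compactness of $\bar S$, choose a weakly continuous version of $\rho_t$. It solves the KFE and runs from $p_0$ to $\rho$. Uniqueness gives $\rho=p_1^\theta$, so $\Theta(0,g^2)=\langle p_1^\theta,g^2\rangle$.

Take a nearly optimal $u$ and add a small positive multiple of $2-t$. Then
$$\mathcal G^\theta u<0,\qquad u_1>g^2,\qquad\langle p_0,u_0\rangle<\langle p_1^\theta,g^2\rangle+\delta .$$
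At a minimum point of $u$ with $t<1$ we would have $\mathcal G^\theta u\ge0$. So the minimum is attained at $t=1$, and $u>0$.

Choose a concave $\psi\in C^2(0,\infty)$ with $\psi'>0$, $\psi<1$, and $\psi(r)=r$ for $r\le\max g^2$. Let $\chi$ be a polynomial close to $\sqrt\psi$ in $C^2[\min u,\max u]$, and put $s=\chi(u)\in\mathcal A$. Taylor's inequality and the maximum principle give
$$\mathcal G^\theta(s^2)\le(\chi^2)'(u)\,\mathcal G^\theta u+\tfrac12\Big(\max_{[\min u,\max u]}(\chi^2)''\Big)\Gamma^\theta(u).$$
By compactness, the right side is negative once the approximation is close enough. The other properties follow from $0<\psi(u)<1$, $\psi(u_1)>g^2$ and $\psi(u_0)\le u_0$. ∎

## Appendix C. Drifts that imitate jumps

Equations with a bounded Borel addition to the drift are solved weakly, by Girsanov's theorem. The construction below first gathers a prescribed fraction of the mass into tiny balls. It then moves those balls, which is almost free when $d\ge2$.

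**Lemma C.1.** Let $d\ge2$, let $0\le c\in C_c^\infty(\mathbb R^d)$, and let $q$ be a finitely supported probability measure. For $\tau\in(0,1)$ there are bounded Borel fields $v^\tau(t,x)$, vanishing for $|t|>\tau$, with the following properties as $\tau\downarrow0$.

(a) The measures $\frac12|v^\tau|^2\,dt\,dx$ converge to $\delta_0(dt)\,c(x)\,dx$ against bounded continuous functions.

(b) Let $dZ_t=v^\tau(t,Z_t)\,dt+dW_t$ on $[-\tau,\tau]$, with $Z_{-\tau}=x_\tau\to x$. Then $\sup_t|Z_t|$ is tight, and the law of $Z_\tau$ converges weakly to
$$e^{-c(x)}\delta_x+(1-e^{-c(x)})\,q .$$

*Proof.* The construction uses a radius $r$, chosen after $\tau$. We take $r$ so small that every error below that vanishes as $r\downarrow0$ is at most $\tau$. Constants $C$ depend on neither $\tau$ nor $r$, and constants $C_\tau$ do not depend on $r$.

*Step 1: geometry.* Put $m=1-e^{-c}$, and partition $\mathbb R^d$ into cubes of side $\tau$. Introduce one index $i$ for each pair $(Q,y)$, where $Q$ is a cube with $\int_Qm>0$ and $y$ is an atom of $q$. Give it the mass $m_i=q(\{y\})\int_Qm$ and a point $z_i$ in the interior of $Q$, with all $z_i$ distinct.

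Choose $y_i$ within $\tau$ of $y$ so that $y_i-y_j$ and $z_i-z_j$ are linearly independent whenever $i\ne j$. A generic choice works because $d\ge2$. The points $(1-s)z_i+sy_i$ then stay a positive distance apart for $s\in[0,1]$.

Let $\phi_r\le Cr^{-d}$ be a smooth probability density supported in the ball of radius $r$. With $G_s$ the $N(0,sI)$ density, define
$$g=e^{-c}+\sum_im_i\,\phi_r(\cdot-z_i),\qquad h_s=G_s*g\ge e^{-\|c\|_\infty}.$$

We need one estimate. Suppose that $\int_Qf=0$ and $\int_Q|f|\le2\int_Qm$ for every cube $Q$. Then $|G_\tau*f|\le2\,m*o_\tau$, where
$$o_\tau(x)=\sqrt d\,\tau\sup_{|x'-x|\le\sqrt d\,\tau}|\nabla G_\tau(x')|,\qquad\|o_\tau\|_1\le C\sqrt\tau .$$
Consequently,
$$\|G_\tau*f\|_1+\|G_\tau*f\|_\infty\le C\sqrt\tau.\tag{5}$$
For small $r$, this applies to $f=g-1$. For each atom $y$, it also applies to the sum of the bumps belonging to $y$, minus $q(\{y\})m$.

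*Step 2: gathering.* For $-\tau\le t\le0$, put $v^\tau(t,\cdot)=\nabla\log h_{-t}$. This is a Doob transform: the path law on $[-\tau,0]$ is Wiener measure reweighted by $g(Z_0)/h_\tau(x_\tau)$.

The terms of $g$ split this law into components. By (5), the law of $Z_0$ on the component belonging to $e^{-c}$ converges to $e^{-c(x)}\delta_x$. The components belonging to an atom $y$ have total mass tending to $q(\{y\})m(x)$. On component $i$ we have $|Z_0-z_i|\le r$.

To compute the cost, note that $\partial_s\log h_s=\frac12\nabla^2\log h_s+\frac12|\nabla\log h_s|^2$, where $\nabla^2$ is the Laplacian. For $\psi\in C_b^2(\mathbb R^d)$, integration by parts gives
$$\int_0^\tau\!\!\int\tfrac12|\nabla\log h_s|^2\,\psi=\int\psi\,(\log h_\tau-\log g)-\frac12\int_0^\tau\!\!\int(\nabla^2\psi)\log h_s .$$
We estimate the three terms on the right.

- Since $\|\log h_s\|_1\le e^{\|c\|_\infty}\|g-1\|_1\le C$, the last term is $O(\tau)$.
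- By (5), $\|\log h_\tau\|_1\le C\sqrt\tau$.
- We have $\|\log g+c\|_1\le C_\tau r^d\log(1/r)$, since $g=e^{-c}$ off the bumps.

The right side therefore tends to $\int\psi c$. As the time interval shrinks to a point, this stage contributes the limit in (a).

*Step 3: transport.* Put $T=r^{3/2}<\tau$ and $z_i(t)=z_i+(t/T)(y_i-z_i)$. For $0<t\le T$, set
$$v^\tau(t,z)=\dot z_i(t)-r^{-5/2}\,(z-z_i(t))\qquad\text{if }|z-z_i(t)|\le3r .$$
These balls are disjoint for small $r$. Set $v^\tau=0$ at all other points with $t>0$. The cost of this stage is
$$\int_0^\tau\!\!\int|v^\tau|^2\le C_\tau\,T\,r^d\,r^{-3}=C_\tau r^{d-3/2}.\tag{6}$$
It vanishes as $r\downarrow0$ because $d\ge2$. This proves (a).

On component $i$, until the particle leaves its ball,
$$Z_t-z_i(t)=e^{-t/r^{5/2}}(Z_0-z_i)+r^{5/4}\,O_{t/r^{5/2}},$$
where $O$ is a standard Ornstein–Uhlenbeck process started at zero. An exit before time $T$ requires $\sup_{u\le1/r}|O_u|\ge r^{-1/4}$. The suprema of $|O|$ over unit intervals have uniformly bounded eighth moments, so this event has probability $O(r)$. Outside it, $Z_T$ lies within $3r+\tau$ of the corresponding atom of $q$. On $[T,\tau]$ the motion is Brownian.

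On the component belonging to $e^{-c}$, the conditional density of $Z_0$ is at most $C_\tau$. Brownian evolution preserves this bound. By Girsanov's theorem and (6), the relative entropy of the Brownian continuation with respect to the controlled one is at most $C_\tau r^{d-3/2}$. By Pinsker's inequality, the transport has a vanishing effect on this component.

This proves the convergence in (b). For tightness, note that the first stage is a mixture of Brownian bridges with tight endpoints. In the second stage, outside an event of vanishing probability, the path either stays near a bounded segment or agrees with a Brownian path. ∎

**Proof of Lemma 4.7.**

*Step 1: reductions.* We may use bounded Borel perturbations $e$. Indeed, approximate such an $e$ in $L^2(\nu+dt\,p_t)$ by uniformly bounded, smooth, compactly supported fields. The losses converge. The Girsanov densities converge in probability, and hence in $L^1$ by Scheffé's lemma.

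A deterministic change of time and spatial scale reduces the problem to $\sigma\equiv1$. When $k$ is transformed as a rate, this preserves both $\int k(t,X_t)\,dt$ and $\int k\,d\nu$.

Since $I$ is lower semicontinuous, we may take $q$ finitely supported. Approximating in $L^1(\nu+dt\,p_t)$, we may also take $0\le k\in C_c^\infty((0,1)\times\mathbb R^d)$, after first setting $k=0$ at $t=0,1$.

*Step 2: a process with jumps.* Fix a large integer $N$. Choose $R$ so that $k=0$ for $|x|>R$ and
$$\mathbb P\big(\sup_t|X_t|>R\big)\le\frac1N,\qquad\nu\big([0,1]\times\{|x|>R\}\big)\le\frac1{N^3}.$$
Next choose a distant point $y$, and then $R'$, with the following property. Started at any time within distance one of $y$, the true process stays in $\{R+3\le|x|\le R'\}$ until time one with probability at least $1-1/N$. This is possible because Grönwall's inequality, applied in both time directions, bounds the norm at either time by $C(1+\sup|W|+\text{the norm at the other time})$.

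Take $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ with $\chi=0$ on $\{|x|\le R+1\}$ and $\chi=1$ on $\{R+2\le|x|\le R'+1\}$. Put $t_j=j/N$ and
$$(c_j,q_j)=\big(k(t_j,\cdot)/N,\ \delta_y\big)\quad(2\le j\le N-3),\qquad(c_{N-2},q_{N-2})=(N\chi,\ q).$$

Let $\xi=(U,V)\in\mathbb R\times\mathbb R^d$ be a shift with $|U|,|V|\le1/N$. Consider the process that follows the true dynamics, except at the times $t_j+U$. At such a time it jumps from $x$, with probability $1-e^{-c_j(x-V)}$, to a sample of $q_j$ translated by $V$. Denote its terminal law by $\rho_{N,\xi}$.

Couple this process with $X$ until its first jump. Outside an event of probability at most $2/N+e^{-N}$, one of two things happens:

- it never jumps, and ends at $X_1$;
- it jumps to $y+V$, stays in the annulus, and jumps to a translated sample of $q$ within time $3/N$ of the end.

Given $X$, the probability of no jump with $j\le N-3$ is
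$$\exp\Big(-\frac1N\sum_{j=2}^{N-3}k(t_j,X_{t_j+U}-V)\Big).$$
By continuity of the paths, this tends to $e^{-\int_0^1k(t,X_t)dt}$, uniformly in $\xi$. Hence, for every sequence of admissible shifts $\xi_N$,
$$\rho_{N,\xi_N}\to p^k+m_kq\qquad\text{weakly.}\tag{7}$$

*Step 3: replacing jumps by drifts.* Fix $N$, and let $v_j^\tau$ be the field of Lemma C.1 for $(c_j,q_j)$. For $\tau<1/(2N)$, put
$$e^{\tau,\xi}(t,x)=\sum_jv_j^\tau(t-t_j-U,\ x-V).$$
The summands act in disjoint time windows.

Within a window, adding the drift $b$ multiplies the path law by $\exp(\int b\cdot dW-\frac12\int|b|^2dt)$. The window shrinks and the suprema of the paths are tight. So this density tends to one in probability, and hence in $L^1$. Lemma C.1(b) now shows that the transition kernel across each window converges to the corresponding jump kernel, along every convergent sequence of starting points.

Between windows, the true transition kernels are weakly continuous in the starting point and in both times. Composing these finitely many kernels, we find that for each $\xi$ the terminal law under $b+e^{\tau,\xi}$ tends to $\rho_{N,\xi}$ as $\tau\downarrow0$.

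*Step 4: choosing the shift.* The measure $\nu$ may be irregular, so we average over $\xi$. Give it the density
$$\varphi(U,V)=N(1-N|U|)^+\,\varphi_N(V),$$
where $\varphi_N$ is a continuous probability density supported in $\{|V|\le1/N\}$. The function $\Phi(\zeta')=\int\varphi(\zeta-\zeta')\,\nu(d\zeta)$ is bounded and continuous on space-time. By Fubini's theorem and Lemma C.1(a),
$$\begin{aligned}\int L_{\rm gm}(e^{\tau,\xi})\,\varphi(\xi)\,d\xi&=\sum_j\iint\tfrac12|v_j^\tau(t,x)|^2\,\Phi(t_j+t,x)\,dt\,dx\\&\longrightarrow\sum_j\int c_j(x)\,\Phi(t_j,x)\,dx .\end{aligned}$$

In the limit, the term $j=N-2$ is at most $N^2\nu([0,1]\times\{|x|>R\})\le1/N$. The remaining terms sum to $\int\tilde k_N\,d\nu$, where
$$\tilde k_N(t,x)=\sum_{j=2}^{N-3}(1-|Nt-j|)^+\,\big(k(t_j,\cdot)*\varphi_N\big)(x).$$
By Fatou's lemma and Step 3, some shift $\xi_N$ satisfies
$$I(\rho_{N,\xi_N})\le\liminf_{\tau\downarrow0}L_{\rm gm}(e^{\tau,\xi_N})\le\int\tilde k_N\,d\nu+\frac1N .$$
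Finally, $\tilde k_N\to k$ uniformly and $\nu$ is finite. The lemma follows from (7) and lower semicontinuity of $I$. ∎
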